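# Easy/Hard-Transition of Fixed-Order Splitting on Random k-SAT

Claude

*Autonomous unpublished manuscript*

***Abstract.***
Splitting, i.e. Davis–Putnam elimination in a fixed variable order, is analysed on random *k*-CNF-formulae with fixed *k* ≥ 3 and constant ratio *m/n* of clauses to variables. Below an explicit critical ratio, about 0.8495 for *k* = 3, it produces $n^{\gamma+o(1)}$ clauses with high probability. The exponent γ is determined by a recursion on a random tree. It equals 1 up to *m/n* = 2/*k* and diverges at the critical ratio. Above that ratio the number of clauses is doubly exponential if only tautologies are dropped, and exponential if identical and redundant clauses are dropped too. Replacing intermediate formulae by equivalent CNFs can neither lower the exponent nor postpone the transition.

### *Introduction.*

Schuh [1] modelled variable elimination by a recursion for averaged quantities and found a sudden onset of runaway growth. In his model the critical line for *k* = 3 is fitted by $m\sim n^{1.95}$, and it moves when identical or redundant clauses are removed. He left open whether the jump is an artefact. I ask what the procedure itself does on random formulae. How many clauses does it produce, where does it run away, and how much can clause removal help?

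The procedure goes back to Davis and Putnam [2]. Dechter and Rish [3] bounded its cost in terms of induced width. On unsatisfiable random formulae it needs exponential time, by the resolution lower bound of Chvátal and Szemerédi [4]. Closest to the present question is Coppersmith [5], who estimated heuristically that 3-clauses begin to proliferate at *m/n* = 2/3. For other solvers, transitions from polynomial to exponential time were observed experimentally in [6]. For the compilation of random 2-CNFs into decision diagrams such a transition is proved in [7]. To my knowledge no transition of splitting has been located rigorously.

I will show that for *k* = 3 Coppersmith's value is exactly where growth becomes superlinear. Growth nevertheless stays polynomial up to *m/n* ≈ 0.8495, where Schuh's runaway sets in. The precise statement is in the section "Equations".

### *Algorithm.*

Fix $k\ge3$ and $\lambda>0$. Let F be a uniformly random set of $m=\lfloor 2\lambda n/k\rfloor$ clauses, each on $k$ distinct variables from $a_1,\dots,a_n$. Thus λ is the mean number of appearances of a literal. "W.h.p." means with probability tending to 1.

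SPLIT starts from $F_0=F$. Step $j$ produces the list $F_j$ by replacing all clauses $a_j\vee A$ and $\bar a_j\vee B$ with the resolvents $A\vee B$, one for each pair. Tautologies are dropped and identical clauses are kept. The list $F_j$ is equivalent to $\exists a_1\dots a_j\,F$. I use three measures of cost:

- $M$ is the total number of clauses produced, the input included.
- $M_{\rm red}$ is the largest length of the list if, after each step, duplicates and redundant clauses (those containing another clause) are removed.
- $M_{\min}=\max_{0\le j\le n}\operatorname{size}(\exists a_1\dots a_j\,F)$, where size is the least number of clauses in an equivalent CNF without new variables.

Clearly $M_{\min}\le M_{\rm red}\le M$. Also $M_{\rm red}\le3^n$ and $M\le(n+1)m^{2^n}$.

Graph terms applied to a formula refer to its clause–variable incidence graph. The *support* of a produced clause is the set of input clauses used in deriving it. A tree is *$j$-closed* if each of its variables $a_i$ with $i\le j$ occurs exactly twice, with opposite signs, and each later variable occurs once. A non-backtracking walk is *alternating* if it enters and leaves every variable with opposite signs (cf. [8]).

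**Lemma 1.**

(a) The support S of a clause of $F_j$ is connected. Its variables $a_i$ with $i\le j$ occur with both signs, and its other literals form the clause. Any two clauses of S are joined by an alternating walk in S through variables among $a_1,\dots,a_j$.

(b) A tree in F supports a clause of $F_j$ if and only if it is $j$-closed. It supports at most one produced clause.

(c) A unicyclic subformula with $r$ clauses is the support of at most $r3^r$ produced clauses.

*Proof.* The first two sentences of (a) follow by induction. For the third, unfold the derivation into a binary tree. For each resolution step, join two leaves, one on either side, that contain the resolved literals. The leaves now form a tree in which the edges at any leaf carry different variables. Its paths give alternating walks.

Next consider a resolvent with support S whose parents have supports $S_1,S_2$. The resolved variable $a$ is the last one occurring in S with both signs. It occurs only positively in $S_1$ and only negatively in $S_2$. There are two cases.

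- The graphs of $S_1,S_2$ meet only in $a$. Then S determines them, and their cycle ranks add.
- They share another vertex. A path in $S_2$ from $a$ to that vertex starts with an edge outside $S_1$. So S has larger cycle rank than $S_1$, and likewise than $S_2$.

For trees only the first case occurs. Cutting a $j$-closed tree at $a_j$ gives two $(j-1)$-closed trees, so (b) follows by induction. In (c) the first case contributes at most $(r-1)3^{r-1}$ by induction. The second contributes at most $3^r$, since both parts are then trees. ∎

Write $F[V]$ for the clauses of F with all variables in V. Fixing variables cannot increase size, and two more facts will give lower bounds.

**Lemma 2.**

(a) A CNF has minimum size if no variable occurs with both signs and no clause contains another.

(b) If $V\supseteq X=\{a_1,\dots,a_j\}$, then $M_{\rm red}\ge\operatorname{size}(\exists X\,F[V])$.

*Proof.* Part (a) is classical. For each clause take the assignment that falsifies its literals and no other literal of the formula. A clause falsified by two of these assignments is also falsified when only their common false literals are false. That assignment satisfies the formula. So an equivalent CNF needs a separate clause for each of the assignments.

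For (b), passing to the clauses inside V commutes with eliminating a variable of V. Removing a duplicate or redundant clause preserves this part up to equivalence, because the clause responsible also lies inside V. ∎

### *Equations.*

Let $X=\{a_1,\dots,a_{\lfloor tn\rfloor}\}$. Call literals on X *inner* and the others *outer*. Locally F looks like the following random tree. Each literal is independently inner with probability $t$. An inner literal ℓ has a Poisson(λ) number of child clauses, each consisting of $\bar\ell$ and $k-1$ new literals. Outer literals have no children.

An outer literal has one *closure*, the empty one. A closure of an inner literal is a finite tree consisting of one child clause and closures of its $k-1$ new literals. The number $Z_h$ of closures of depth at most $h$ is 1 for an outer literal. For an inner literal,

(1) $\qquad Z_0=0,\qquad Z_{h+1}=\sum_{i=1}^{{\rm Poisson}(\lambda)}\ \prod_{l=1}^{k-1}Z_h^{(i,l)},$

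where the $Z_h^{(i,l)}$ are the independent counts of the new literals. Let $Z=\lim Z_h$, for a root that is inner with probability $t$. The probabilities $s_h=P(Z_h>0)$ obey the and-or recursion (cf. [9])

(2) $\qquad s_{h+1}=1-t\exp(-\lambda s_h^{k-1}),\qquad s_0=1-t,$

and increase to its least fixed point $s$. Let $\bar s_h$ be the iterates started at 1. They decrease to the greatest fixed point. The number $\bar s_h$ is the probability of having a closure when all literals at depth $h$ count as outer.

With the convention $0^0=0$, put

(3) $\qquad \Lambda(\beta,t)=(k-1)\lambda t\,(E Z^\beta)^{k-2}.$

This is nondecreasing in β. Define $\lambda_c$ as the unique solution of

(4) $\qquad \max_{0\le x\le1}g(x)=1,\qquad g(x)=(k-1)\lambda\,x^{k-2}(1-x)\,e^{\lambda x^{k-1}}.$

For $\lambda<\lambda_c$ set

(5) $\qquad \beta^*=\sup\{\beta\in[0,1]:\Lambda(\beta,t)\le1\text{ for all }0<t<1\},\qquad\gamma=1/\beta^*.$

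Finally, $\lambda_{\rm pure}=\min_{0<x<1}\,[-\ln(1-x)/x^{k-1}]$ is the threshold of the pure literal rule [10].

**Theorem.** Let $k\ge3$ and $\lambda>0$ be fixed. Then $1<\lambda_c<\min(e,\lambda_{\rm pure})$, and the following hold.

(A) If $\lambda<\lambda_c$, then γ is finite, and w.h.p. each of $M$, $M_{\rm red}$, $M_{\min}$ is $n^{\gamma+o(1)}$. Moreover $\gamma=1$ if and only if $\lambda\le1$, and $\gamma=\Omega(1/(\lambda_c-\lambda))$ as $\lambda\uparrow\lambda_c$.

(B) If $\lambda>\lambda_c$, then w.h.p. $M=2^{2^{\Theta(n)}}$ and $M_{\rm red}=2^{\Theta(n)}$.

(C) If $\lambda_c<\lambda<\lambda_{\rm pure}$, then w.h.p. $M_{\min}=2^{\Theta(n)}$ as well.

For $k=3,4,5$ the critical ratios $2\lambda_c/k$ are about 0.8495, 0.661 and 0.538. For $k=3$ the range in (C) ends at $m/n\approx1.637$.

I first settle the statements that concern only the equations.

*The critical value.* At $\lambda=1$ we have $g(x)\le(1-x^{k-1})e^{x^{k-1}}<1$ for $x>0$. For every λ we have $g(1-\frac1{k-1})>\lambda/e$. Hence $1<\lambda_c<e$.

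The fixed points of (2) solve $t=\tau(s)$, where $\tau(x)=(1-x)e^{\lambda x^{k-1}}$. For $\lambda\le\lambda_c$ the derivative $\tau'=g-e^{\lambda x^{k-1}}$ is negative on $(0,1]$. The fixed point $s(t)$ is then unique, continuous in $t$ and positive for $t<1$, and $\Lambda(0,t)=g(s(t))$. Also $\tau<1$ on $(0,1]$, which gives $\lambda_c<\lambda_{\rm pure}$. At $\lambda_c$, let $s_c$ maximize $g$ and put $t_c=\tau(s_c)\in(0,1)$.

*The exponent.* The mean $EZ$ is the least nonnegative root of $y=1-t+t\lambda y^{k-1}$, or ∞ if there is none. For $\lambda\le1$ a root exists, and the slope $\Lambda(1,t)$ at the least root is at most 1. So $\gamma=1$. For $\lambda>1$ and $t=1/(k-1)$ there is no root, by the inequality of arithmetic and geometric means. Then $EZ^\beta\to\infty$ as $\beta\uparrow1$, so $\gamma>1$.

Near $\lambda_c$ we have $s(t_c)=s_c-O(\lambda_c-\lambda)$, because $\tau'(s_c)\ne0$. Also $EZ^\beta\ge s+\beta\ln2\cdot P(Z\ge2)$, with $P(Z\ge2)$ bounded away from 0. Hence $\beta^*=O(\lambda_c-\lambda)$.

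*A supercritical time.* For $\lambda>\lambda_c$ put $t=\min(t_c,\lambda_c/\lambda)$. Choose $\lambda'\in(\lambda_c,\lambda)$ with $\lambda't>\lambda_ct_c$. The map (2) at $(\lambda',t)$ lies above the map at $(\lambda_c,t_c)$, so its least fixed point is at least $s_c$. Therefore

(6) $\qquad\Lambda(0,t)>1\text{ at density }\lambda',\qquad\lambda t^{k-1}<\lambda_{\rm pure}.$

### *Iteration below the transition.*

Two auxiliary models are convenient. In the *slot model* each of the $km$ positions holds an independent uniform literal. With probability bounded below, it has no repeated clause and no repeated variable within a clause, and it is then distributed as F. In the *binomial model* $\mathcal B_n(\lambda)$ each possible clause is present independently with probability $1-e^{-\rho}$, where $\rho=\lambda(k-1)!/(2n)^{k-1}$.

The *X-core* of a formula is its largest subformula in which every occurring variable of X has both signs. It is what remains after repeatedly setting pure literals on X true. I use the standard fact that, in these models, the frequencies of neighbourhoods of fixed depth converge in probability to those of the Poisson tree. A clause whose literals all have closures lies in the core. Conversely, the literals of a core clause with a tree neighbourhood have the truncated closures counted by $\bar s_h$. So for each $h$, w.h.p.,

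(7) $\qquad s_h^k-o(1)\le\text{fraction of clauses in the X-core}\le\bar s_h^k+o(1).$

**Lemma 3.** Let $\lambda<\lambda_c$. W.h.p. there are $O(n)$ subformulae such that every support lies in one of them. Each is either a tree with $O(\log n)$ clauses or unicyclic with $O(\log\log n)$ clauses. At most $\log^5n$ are unicyclic.

*Proof.* Since $\max_t\Lambda(0,t)<1$, we can cut $[0,1]$ into finitely many intervals $[t,t']$ with $(k-1)\lambda t's(t)^{k-2}<1$. Fix one, and call a literal *early* if its index is at most $t'n$. By Lemma 1(a), a support created during this interval lies in the X-core and is connected by alternating walks through early variables.

Work in the slot model. Let $d(\ell)$ count the occurrences of ℓ in the core, and put $D=\sum d(\ell)$. By Chebyshev's inequality $\sum_a e^{\deg a}=O(n)$ w.h.p., so large degrees contribute negligibly to the following sums. By (7) and uniqueness of the fixed point, $D=(2\lambda s^k+o(1))n$. Two complementary occurrences can lie in the core only if the other $2k-2$ literals of their clauses have truncated closures. Hence

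$$\sum_{\ell\text{ early}}d(\ell)d(\bar\ell)\le(2t'\lambda^2s^{2k-2}+o(1))n.$$

There are therefore constants $\kappa>k-1$ and $\eta>0$ such that w.h.p.

(8) $\qquad\kappa\sum_{\ell\text{ early}}d(\ell)d(\bar\ell)/D\le1-\eta.$

Permuting the literals among the slots of the core does not change which clauses form the core. Given the numbers $d(\ell)$, the core is thus a uniform matching between its slots and $d(\ell)$ *copies* of each literal ℓ. Call both slots and copies half-edges.

Explore this matching from a core clause C, whose slots are initially active. Each step reveals the partner of an active half-edge, and both cease to be active.

- If the partner lies in a new clause, activate the other slots of that clause.
- If it is a copy of ℓ on a new variable, activate the copies of $\bar\ell$, provided ℓ is early.
- Otherwise there is a *collision*. Activate all unmatched half-edges at discovered vertices.

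The final graph has cycle rank equal to the number of collisions. It contains every alternating walk from C in the core through early variables. Indeed, all edges are revealed at its clauses and at the variables discovered before the last collision. The other variables lie in pendant trees. A non-backtracking walk from C enters such a variable through the edge that discovered it, and the alternating continuations were activated.

Let the *mass* be the number of half-edges at discovered vertices, and stop if it exceeds $\log^2n$. From any moment, the probability of a further collision is at most $\zeta=O(\log^4n/n)$. Put

$$\Psi=\text{mass}+A\,(\#\text{active slots}+\kappa\,\#\text{active copies}).$$

For a large constant A, discovering a clause lowers Ψ by at least 1. By (8), discovering a variable lowers it by at least 1 in expectation, if ℓ has law $d(\ell)/D$. The increments have a bounded exponential moment, so $Ee^{\theta\Delta\Psi}\le1-\theta/2$ for a small constant $\theta>0$. The true probabilities are at most $(1+o(1))d(\ell)/D$. Thus $e^{\theta\Psi}$, killed at a collision, is a supermartingale.

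Consequently a stage starting at mass $w$ reaches mass $(1+A\kappa)w+y$ before the next collision with probability at most $e^{-\theta y}$. Call this an excess of $y$. Each of the following events has probability $o(1/n)$:

- an excess of $2\theta^{-1}\log n$ in the first stage;
- a collision, with an excess of $5\theta^{-1}\log\log n$ in the stage before or after it;
- two collisions.

A union bound over C gives the claimed sizes. The expected number of explorations with a collision is $O(\log^4n)$, and Markov's inequality finishes the proof. ∎

Lemmas 1 and 3 give $M\le n^{O(1)}$. They also give $M\le m+\sum_jD_j+n^{o(1)}$, where $D_j$ counts the $j$-closed trees containing $a_j$.

**Lemma 4.** If $\lambda<\lambda_c$ and $0<\beta<\beta^*$, then w.h.p. $M\le n^{1/\beta+o(1)}$.

*Proof.* In $\mathcal B_n(\lambda)$ the count $D_j$ is a sum, over trees, of products of distinct clause indicators $\xi_C$. In each product replace $\xi_C$ by an independent copy indexed by the path from $a_j$ to C. Do this for one C at a time, as in the proof of the van den Berg–Kesten inequality [11].

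Conditionally on all other indicators, $A+\xi\sum_iB_i$ becomes $A+\sum_i\xi^{(i)}B_i$, with $A,B_i\ge0$. The new expression is a convex combination of variables distributed like the old one. By concavity the β-th moment does not decrease.

Afterwards the indicators are indexed by a tree. Put $t=(j-1)/n$. A literal has at most $(2n)^{k-1}t^i(1-t)^{k-1-i}/(i!\,(k-1-i)!)$ candidate children with $i$ new inner literals. Each indicator is dominated by a Poisson(ρ) variable. The new count is therefore dominated by the product of the numbers of closures of two independent inner literals. By subadditivity of $x^\beta$,

(9) $\qquad ED_j^\beta\le\big(\lambda(EZ^\beta)^{k-1}\big)^2.$

If $t\lambda2^{k-1}\le1$, then $EZ^\beta\le EZ\le2$ by induction on depth. For larger $t$, the inequality $\Lambda(\beta,t)\le1$ bounds $EZ^\beta$ uniformly. Hence $E(\sum_jD_j)^\beta=O(n)$.

The $D_j$ increase when clauses are added, and $\mathcal B_n(\lambda)$ has at least $m$ clauses with probability $1/2-o(1)$. So the same bound holds for F, and Markov's inequality applies. ∎

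### *Runaway.*

All lower bounds use the following exposure of F. Take independent binomial formulae $F',F'',F'''$ of positive densities $\lambda',\lambda'',\lambda'''$, where $\lambda'+\lambda''<\lambda<\lambda^+=\lambda'+\lambda''+\lambda'''$. Let $F^+$ be their union. We can couple them with F so that w.h.p. $F'\cup F''\subseteq F\subseteq F^+$.

Possible clauses will be tested one at a time, at most once in each layer. A clause that is found joins a set $\mathcal E$, and its variables become *seen*. To *expand* a literal ℓ, test in $F'$ the clauses consisting of $\bar\ell$ and literals on currently unseen variables. These clauses form a forest.

A *probe* starts from an unexpanded inner literal, whose variable is marked seen, and expands inner literals down to depth $h$. Consider an inner literal at depth $h$. Each clause on the path to it has $k-2$ *side literals*. Its *weight* $w$ is the number of ways to choose closures for all these side literals within the probe. It is an *exit* if $w>0$. A probe that finds more than B clauses is abandoned and has no exits.

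In the Poisson tree, without the cut-off B, independence gives

$$E\sum_{\text{exits}}w^\beta=\prod_{i=0}^{h-1}(k-1)\lambda't\,(EZ_i^\beta)^{k-2}.$$

If $\Lambda(\beta,t)>1$ at density λ′, this tends to infinity with $h$. When at most $un$ variables are seen, the conditional law of a real probe is within $O(u)+o(1)$ of the Poisson one in total variation. So we can fix $h$, B and $u_1>0$ such that

(10) $\qquad E\big[\sum_{\text{exits}}w^\beta\ \big|\ \text{past}\big]\ge2\quad$ while at most $u_1n$ variables are seen.

A probe has at most $kB$ exits, each of weight at most $2^B$.

*A long chain.* Let $\lambda>\lambda_c$, take $t,\lambda'$ from (6), and use (10) with $\beta=0$. Let $\varepsilon>0$ be small. Mark the $\lfloor\varepsilon n\rfloor$ variables immediately following X as seen and *reserved*.

Perform $\lfloor\varepsilon n\rfloor$ probes depth first: pop a literal from a stack, probe it, and push its exits. If the stack is empty, use an unseen inner literal. By (10) and Azuma's inequality, w.h.p. the final stack holds at least $\varepsilon n/2$ literals. They are all exits of probes on one line of descent.

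This gives a *spine* of inner literals $z_1,\dots,z_J$, with $J=\lfloor\varepsilon n/(2kB)\rfloor$, and clauses $\bar z_i\vee z_{i+1}\vee(\text{side literals})$. Fix one closure for each side literal. The spine clauses and these closures form a tree.

*Proof of the bound on M in (B).* For each reserved variable $v$, test in $F''$ the clauses of each of the forms

$$\bar v\vee z_i\vee y_1\vee\dots\vee y_{k-2}\quad(i\le J/2),\qquad v\vee\bar z_i\vee y_1\vee\dots\vee y_{k-2}\quad(i>J/2),$$

until one of that form is found. Here the $y$'s are unseen outer literals. Both searches succeed with conditional probability $\Omega(\varepsilon^2)$. So w.h.p. they succeed for $r=\Omega(n)$ variables, which I call *hubs*.

For distinct hubs $v,v'$, take the first clause of $v$, the second clause of $v'$, and the stretch of spine between them with its closures. This is a $\lfloor tn\rfloor$-closed tree. By Lemma 1, SPLIT produces an *arrow* $\bar v\vee v'\vee Y$, where Y consists of unreserved outer literals of $\mathcal E$. Each unreserved outer variable has only one sign in $\mathcal E$, and it is eliminated after all reserved ones.

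Suppose every ordered pair of remaining hubs has at least $q$ arrows. Eliminating a hub $w$ resolves each arrow from $v$ to $w$ with each arrow from $w$ to $v'$. For $v\ne v'$ the result is an arrow and never a tautology. So $q$ becomes at least $q+q^2$. Eliminating other reserved variables leaves arrows untouched. After $r-2$ hubs we have $M\ge2^{2^{r-3}}$. ∎

### *Removal of redundant clauses.*

The clauses derived from a tree might all be made redundant by the rest of F. To exclude this, I will satisfy the rest without using the variables of interest. A *matching* assigns to each clause one of its variables, with no variable used twice. Matched clauses can be satisfied using only the matched variables.

**Lemma 5.** Let $G\sim\mathcal B_N(\mu)$, with μ fixed.

(a) There is $\delta>0$ such that w.h.p. every set of at most $\delta N$ clauses has a matching.

(b) If $\mu<\lambda_{\rm pure}$, there is $u_0>0$ with the following property. Let U be a fixed set of at most $uN$ variables, where $u\le u_0$ and $u^3N\to\infty$. Then w.h.p. the core for the complement of U has $O(u^3N)$ clauses.

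*Proof.* Part (a) is standard [4], and one count serves for both parts. Consider sets of $r\le N/k$ clauses in which no variable outside U occurs exactly once. If $i$ occurrences lie outside U, they use at most $i/2$ variables. The expected number of such sets is therefore at most

$$(CN/r)^r\sum_i\binom{kr}{i}u^{kr-i}(Cr/N)^{i/2}\le\big[C'(u^3N/r+\sqrt{r/N})\big]^r,$$

for constants $C,C'$.

For $u=0$ and small δ, the sum over $1\le r\le\delta N$ is $o(1)$. Every small nonempty set then has a variable occurring once, and (a) follows by induction.

In (b) the bound excludes core sizes between $4C'u^3N$ and $\delta N$. Since $\mu<\lambda_{\rm pure}$, we have $\bar s_h\to0$ at $t=1$. For fixed $h$ the number $\bar s_h$ is continuous in $t$. So (7) excludes sizes above $\delta N$ if $u_0$ is small. ∎

The lemma is used as follows. After the tests, resample all tested indicators. This gives $G\sim\mathcal B_n(\lambda^+)$, independent of the tests, with $F^+\setminus\mathcal E\subseteq G$. Let U contain all seen variables, and let $V\supseteq U\cup X$. Let K be the $(V\setminus U)$-core of $G[V]$, and put

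$$H=\mathcal E\cup(K\cap F^+).$$

Pure literals outside the variables of H satisfy all of $F^+[V]\setminus H$. So only H needs attention. The formula $G[V]$ is binomial with density $\lambda^+(|V|/n)^{k-1}$.

*Proof of (A).* Let $\lambda<\lambda_c$. Take $\lambda^+<\lambda_{\rm pure}$, and let V contain all variables. By Lemma 5, w.h.p. F is satisfiable. It also has $\Omega(n)$ isolated clauses, so $M_{\min}=\Omega(n)$. With Lemma 4 this settles the case $\beta^*=1$.

Otherwise fix $\beta\in(\beta^*,1]$ and $t$ with $\Lambda(\beta,t)>1$. This inequality persists at some $\lambda'<\lambda$, since $EZ^\beta=\sup_hEZ_h^\beta$. So (10) applies. As $\Lambda(0,t)<1$, we may also assume that the conditional mean number of exits is at most a constant below 1.

Fix a small $\eta>0$ and put $x=n^{(1-\eta)/\beta}$. A *trial* starts from an unseen inner literal $z_0$ of weight 1. It repeatedly probes a waiting literal and replaces it by its exits, multiplying weights along lines of descent. It stops when no literal waits, when some weight reaches $x$, or after $C\log n$ probes. For large C the last alternative has probability at most $n^{-2}$, by Azuma's inequality.

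By (10), the sum of $w^\beta$ over waiting literals is a submartingale. It starts at 1 and ends at $O(x^\beta\log n)$. By optional stopping, some literal $z$ reaches weight $x$ with probability $\Omega(n^{\eta-1}/\log n)$. With constant conditional probability we then find in $F'$ two further clauses, containing $z_0$ and $\bar z$ respectively, whose other literals are outer and unseen. So w.h.p. one of $\lfloor n^{1-\eta/2}\rfloor$ trials succeeds. Let T be the tree of all $O(\log n)$ clauses found in that trial.

Every outer variable occurs once in T, and T has at least $x$ subtrees that are $\lfloor tn\rfloor$-closed. Each of them is spanned by its leaves, which are its outer variables. None properly contains another, since its inner variables already occur twice. Their clauses are therefore incomparable. Lemmas 1(b) and 2(a), applied to T alone, give $\operatorname{size}(\exists X\,T)\ge x$.

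Enlarge the set of seen variables to a set U of size $un$, with $u\sim n^{-\eta/3}$. W.h.p. $|K|=O(u^3n)$. The law of G is invariant under permutations of U, so K meets the variables of T with probability $O(u^2\log n)+o(1)=o(1)$. Then $H\setminus T$ shares no variable with T, and Lemma 5(a) satisfies it.

Thus $F\setminus T$ can be satisfied without the variables of T. This makes $\exists X\,T$ a restriction of $\exists X\,F$, so $M_{\min}\ge n^{(1-\eta)/\beta}$. Since $M\le n^{O(1)}$, it follows that $\beta^*>0$. Letting $\beta\downarrow\beta^*$ and $\eta\downarrow0$, and using Lemma 4, proves (A). ∎

*Proof of (C) and of the rest of (B).* Choose $\lambda^+$ close to λ and build the long chain again, without the tests for hubs. Implicit constants below do not depend on ε. The plan is to cut the spine into pieces, join them by many links, and give up a few pieces in order to satisfy the rest of the formula.

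*Step 1: pieces and links.* Put $L=\lceil\varepsilon^{-3/2}\rceil$. Cut the spine into $N=\lfloor J/(2L)\rfloor=\Theta(\varepsilon^{5/2}n)$ stretches of $2L$ literals. A *piece* consists of the $2L-1$ spine clauses within a stretch and their closures. Its first L spine literals are *in-ports*, and its last L are *out-ports*. Different pieces share no variable.

Test in $F''$ for the following *connectors*, stopping each search at its first success. The $y$'s are again unseen outer literals.

- For each ordered pair of distinct pieces, a *link* $\bar z\vee z'\vee y_1\vee\dots\vee y_{k-2}$. Here $z$ is an out-port of the first piece and $z'$ an in-port of the second.
- For each piece, a *source* $z'\vee y_1\vee\dots\vee y_{k-1}$ at an in-port $z'$.
- For each piece, a *sink* $\bar z\vee y_1\vee\dots\vee y_{k-1}$ at an out-port $z$.

A link is found with conditional probability $O(L^2/n)$. So w.h.p. there are $O(\varepsilon^2n)$ connectors, and only $O(\varepsilon n)$ variables are ever seen. As long as that holds, a link has conditional probability $\Omega(L^2/n)=\Omega(\varepsilon^{-1/2}/N)$, and a source or sink has conditional probability $1-e^{-\Omega(L)}$.

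For small ε, w.h.p. at least $0.9N$ pieces therefore have both a source and a sink. Moreover:

(11) $\qquad$ any two disjoint sets of at least $N/100$ pieces have a link from the first to the second.

Indeed, the union bound for (11) is $4^N\exp(-\Omega(\varepsilon^{-1/2}N))$.

*Step 2: satisfying the rest.* Let U be the set of seen variables. For (C), let V contain all variables. For (B), let $V=X\cup U$. In both cases the density of $G[V]$ is at most a constant below $\lambda_{\rm pure}$; for (B) this uses (6). By Lemma 5, $|K|=O(\varepsilon^3n)\le0.1N$ for small ε, and H has a matching.

For a set I of pieces, let $W_I$ consist of these pieces and of the connectors whose ports all lie in them. I claim that, after discarding at most $|K|$ pieces, $H\setminus W_I$ can be matched to variables outside $W_I$.

Start with all pieces. A clause of $\mathcal E\setminus W_I$ introduced $k-1\ge2$ new variables when it was found. At most one of them lies in $W_I$, namely the first spine variable of a piece. Match the clause to another one. This leaves at most $|K|$ clauses unmatched.

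While a clause is unmatched, enlarge the matching of $H\setminus W_I$ along an augmenting path, which exists because H has a matching. Exactly one additional variable $v$ is used. If $v$ lies in $W_I$, it belongs to a piece P in I or is an outer variable of a connector at such a piece. Discard P.

The released clauses are those of P and its connectors in $W_I$. Ignoring ports in other pieces, they form a tree in which each clause has at least two variables. These variables no longer lie in $W_I$, and only $v$ is used. Root the tree at $v$ and match each released clause to a child variable. Each round lowers the number of unmatched clauses, which proves the claim.

So $F[V]\setminus W_I$ can be satisfied without the variables of $W_I$, and $\exists X\,W_I$ is a restriction of $\exists X\,F[V]$.

*Step 3: counting paths.* In each connector call $y_1$ its *switch*. Set all other outer literals of $W_I$ false. Each closure then forces its side literal to be false, and it can be satisfied with that value. The spine clauses become implications $z_i\to z_{i+1}$. Hence the inner variables can be chosen to satisfy $W_I$ exactly when no path from a source, along links, to a sink has all its switches false.

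The restricted function is thus a conjunction with one clause of switches for each simple source–sink path. These clauses are incomparable. By Lemma 2(a), its size is the number of such paths.

At least $N/2$ remaining pieces have both a source and a sink. Take any subset Q of these and run depth-first search on it, as in [12]. At some moment the finished and the unvisited pieces are equally numerous. No link leads from the former to the latter. By (11), the search stack is then a path missing fewer than $N/50$ pieces of Q.

A given path arises from at most $\sum_{i\le N/50}\binom Ni\le2^{0.15N}$ sets Q. So there are at least $2^{N/3}$ nonempty paths, and $\operatorname{size}(\exists X\,F[V])\ge2^{\Omega(n)}$. This proves (C). By Lemma 2(b) it also completes (B). ∎

### *Discussion.*

The runaway in Schuh's model is a real feature of splitting, and it comes from repeated squaring, as he proposed. On uniformly random formulae it differs from the model in three ways. The critical line is linear in $n$. The easy region shrinks for large $k$, since the critical ratio lies between $2/k$ and $2e/k$. Removing identical or redundant clauses reduces the height of the jump but leaves its position unchanged.

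The results concern an elimination order chosen independently of the formula. They do not cover variants that give priority to pure literals or unit clauses. Indeed, the pure literal rule solves the formulae in (C) quickly [10], so their hardness depends on the procedure.

Some restriction on λ in (C) is necessary, because an unsatisfiable formula has $M_{\min}=1$. I have not determined $M_{\min}$ between the pure literal and satisfiability thresholds. The behaviour at $\lambda=\lambda_c$ and the exact rate at which γ diverges also remain open.

### *References.*

[1] B. R. Schuh, Easy/Hard Transition in k-SAT, arXiv:1411.2901 (2014).

[2] M. Davis, H. Putnam, A computing procedure for quantification theory, J. ACM 7 (1960).

[3] R. Dechter, I. Rish, Directional resolution: the Davis–Putnam procedure, revisited, Proc. KR (1994).

[4] V. Chvátal, E. Szemerédi, Many hard examples for resolution, J. ACM 35 (1988).

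[5] S. N. Coppersmith, Renormalization group approach to satisfiability, arXiv:cond-mat/0509160 (2005).

[6] C. Coarfa, D. Demopoulos, A. San Miguel Aguirre, D. Subramanian, M. Vardi, Random 3-SAT: the plot thickens, Constraints 8 (2003).

[7] A. de Colnet, A. Laarman, J. H. Lee, The compilability thresholds of 2-CNF to OBDD, arXiv:2603.15463 (2026).

[8] D. Plaisted, A. Yahya, A relevance restriction strategy for automated deduction, Artificial Intelligence 144 (2003).

[9] M. Luby, M. Mitzenmacher, A. Shokrollahi, Analysis of random processes via and-or tree evaluation, Proc. SODA (1998).

[10] M. Molloy, Cores in random hypergraphs and Boolean formulas, Random Structures & Algorithms 27 (2005).

[11] J. van den Berg, H. Kesten, Inequalities with applications to percolation and reliability, J. Appl. Probab. 22 (1985).

[12] I. Ben-Eliezer, M. Krivelevich, B. Sudakov, The size Ramsey number of a directed path, J. Combin. Theory B 102 (2012).
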